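\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\title{\Large Reversing an interval without mass splitting:\\
sharp regularity of Monge solutions to the\\
time-discrete generalized Euler equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\noindent{\bf Abstract.} Friesecke recently found mass-splitting optimizers of the generalized Euler problem which reverses an interval in three timesteps, and asked whether splitting at some time is unavoidable. We show that on every time grid this reversal problem has an optimizer which splits at no time, and we determine how regular such an optimizer can be. If each timestep is shorter than half the total time, the best possible common $L^1$ modulus of continuity of its forward and backward transition maps has exact order $h\log(1/h)$. For $N\ge3$ equal timesteps, optimizers carried by countably many Lipschitz curves also exist, but they must split, at some time into more than $4N/\pi^2$ branches on average.
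\end{small}

\section{Introduction}

In Arnold's least action principle \cite{Ar66}, an ideal fluid moves by invertible volume-preserving maps. Brenier's relaxation \cite{Bre89} lets a particle spread over many paths. The basic example is the reversal $x\mapsto-x$ of an interval. In continuous time its optimizer is unique, and particles spread over a continuum of paths \cite{Bre89,BFS09}.

Friesecke \cite{Fri26} showed that with three equal timesteps some optimizer still splits at every time. He also found piecewise linear optimizers which split at just one time, and left open whether the last splitting can be removed. We study this question on arbitrary time grids. The answer depends on how much regularity one asks for.
\begin{itemize}
\item Splitting can always be removed. On every grid, the relaxed minimum for the reversal is attained by invertible measure-preserving maps.
\item Provided each timestep is shorter than half the total time, removing it costs exactly one logarithm. Maps of bounded variation have $L^1$ modulus of continuity $O(h)$. For the transition maps of a non-splitting optimizer, taken together, the order $h\log(1/h)$ can be achieved and cannot be improved (Theorem \ref{T}).
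\item For $N\ge3$ equal timesteps, rectifiable optimizers exist, but all of them split, and the number of branches grows with $N$. For $N=3$ Friesecke's plans have the least possible number (Proposition \ref{P}).
\end{itemize}

The lower bound comes from an elementary incompatibility between three projections of a line segment, which Jones' traveling salesman theorem lets us sum over scales. The upper bound comes from a multiscale construction in which incompressibility holds exactly at each stage. We close with remarks on the continuum limit.

\section{Two formulations of the reversal problem}

\subsection{Formulation on path space}

Let $0=t_0<\dots<t_N=T$ and $\tau_n=t_n-t_{n-1}$, and let $\lambda$ be the uniform probability measure on $[-1,1]$. The time-discrete generalized Euler problem \cite{Bre93,Fri26} for the reversal is
\begin{equation}\label{euler}
\min_\gamma\int\sum_{n=1}^N\frac{(\omega_n-\omega_{n-1})^2}{\tau_n}\,d\gamma(\omega_0,\dots,\omega_N),
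\end{equation}
over probability measures $\gamma$ with all marginals equal to $\lambda$ and $\omega_N=-\omega_0$ almost surely.

If some $\tau_j\ge T/2$, the problem is trivial. By Cauchy--Schwarz the other steps cost at least $(\omega_j+\omega_{j-1})^2/\tau_j$, so a path costs at least $2(\omega_j^2+\omega_{j-1}^2)/\tau_j$. It is therefore optimal to reverse the interval in step $j$ and to rest otherwise, and this plan does not split. From now on we assume
\begin{equation}\label{grid}
\max_n\tau_n<T/2,
\end{equation}
which implies $N\ge3$.

\subsection{Formulation in the plane}

The next lemma extends the quadratic calibration used in \cite{Bre89,Fri26} to all such grids.

\begin{lemma}\label{L:plane}
Assume \eqref{grid}. There are angles $0=\theta_0<\dots<\theta_N=\pi$, with $\theta_n=n\pi/N$ for equal timesteps, such that the following holds. Put $e_n=(\cos\theta_n,\sin\theta_n)$ and $\pi_nz=e_n\cdot z$. The optimizers of \eqref{euler} are exactly the plans $(\pi_0,\dots,\pi_N)_\sharp\mu$, where $\mu$ is a probability measure on $\R^2$ with
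\begin{equation}\label{proj}
\pi_n{}_\sharp\mu=\lambda\qquad(n=0,\dots,N-1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_j$ be the largest timestep. The function
\[
\alpha\mapsto\alpha+\sum_{n\ne j}\arcsin(\tau_n\tau_j^{-1}\sin\alpha)
\]
equals $0$ at $0$ and $\pi$ at $\pi$, and by \eqref{grid} its derivative at $\pi$ is negative. So it takes the value $\pi$ inside $(0,\pi)$. This gives $\alpha_n>0$ and $\ell>0$ with $\sum\alpha_n=\pi$ and $\tau_n=\ell\sin\alpha_n$. For equal timesteps take $\alpha_n=\pi/N$. Set $\theta_n=\alpha_1+\dots+\alpha_n$.

Up to terms whose integrals are fixed by the marginals, $\ell$ times the cost is the quadratic form
\[
Q(\omega)=\sum_{n=1}^N\frac{(\omega_n^2+\omega_{n-1}^2)\cos\alpha_n-2\omega_n\omega_{n-1}}{\sin\alpha_n},\qquad \omega_N=-\omega_0 .
\]
With $e_{-1}=-e_{N-1}$ and $\alpha_0=\alpha_N$ we have
\[
e_{n-1}\sin\alpha_{n+1}+e_{n+1}\sin\alpha_n=e_n\sin(\alpha_n+\alpha_{n+1})\qquad(0\le n<N).
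\]
Hence the gradient of $Q$ vanishes at each path $(\pi_nz)_n$, and subtracting such a path does not change $Q$. We may thus assume $\omega_0=0$. Writing $\omega_n=y_n\sin\theta_n$ for $0<n<N$, the same identity gives
\[
Q(\omega)=\sum_{n=2}^{N-1}\frac{\sin\theta_{n-1}\sin\theta_n}{\sin\alpha_n}(y_n-y_{n-1})^2 .
\]
So $Q\ge0$, with equality exactly on the paths $(\pi_nz)_n$. The value $\int Q\,d\gamma=0$ is attained, because Brenier's density $(2\pi)^{-1}(1-|z|^2)^{-1/2}$ on the unit disc projects to $\lambda$ in every direction.
\end{proof}

\section{Optimizers which never split}

\subsection{Terminology and main result}

{\bf Definition} {\it An optimizer $\gamma$ of \eqref{euler} is \emph{non-splitting} if it is of Monge form at every time: for each $l$ there are Borel maps $T_{ln}$ with $T_{ll}=id$ and $\gamma=(T_{l0},\dots,T_{lN})_\sharp\lambda$. Its \emph{modulus} is}
\[
\Theta_\gamma(h)=\max_{l,n}\ \sup_{0<u\le h}\int_{-1}^{1-u}|T_{ln}(x+u)-T_{ln}(x)|\,dx .
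\]
The transition maps $T_{ln}$ preserve $\lambda$, and $T_{nl}$ inverts $T_{ln}$ almost everywhere. In the planar formulation, non-splitting means that for each $l$ we have $\mu=Z_l{}_\sharp\lambda$ for a map $Z_l:[-1,1]\to\R^2$ with $\pi_l\circ Z_l=id$. Then $T_{ln}=\pi_n\circ Z_l$, and $Z_l$ is a fixed linear function of $(T_{l0},T_{l1})$.

\begin{theorem}\label{T}
For every time grid satisfying \eqref{grid} there are $c,C,h_0>0$ with the following properties.\\[1mm]
{\rm a)} Problem \eqref{euler} has a non-splitting optimizer $\gamma$ with
\[
\Theta_\gamma(h)\le C\,h\log(1/h)\qquad(0<h\le h_0).
\]
{\rm b)} Every non-splitting optimizer $\gamma$ of \eqref{euler} satisfies
\[
\Theta_\gamma(h)\ge c\,h\log(1/h)\qquad(0<h\le h_0).
\]
\end{theorem}

In particular the transition maps can all lie in $W^{\sigma,1}$ for every $\sigma<1$, but they cannot all have bounded variation. The proofs use only \eqref{proj}, and apply to any $N\ge3$ pairwise non-parallel unit vectors.

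\subsection{Previous results}

The closest earlier construction is the fractal optimizer of Di Marino, Gerolin and Nenna \cite{DGN17} for the repulsive harmonic cost. Write $x=2\sum_{k\ge1}a_k3^{-k}$ with $a_k\in\{-1,0,1\}$, and let $S$ permute the three digit values cyclically. Then $x+Sx+S^2x=0$. For three equal timesteps the optimality condition is $\omega_0-\omega_1+\omega_2=0$, so the paths $(x,-Sx,S^2x,-x)$ form a non-splitting optimizer. Thus existence for the particular grid of \cite{Fri26} already follows from \cite{DGN17}. This argument relies on an integer relation. For $N\ge4$ equal timesteps, the relation $\omega_{n-1}+\omega_{n+1}=2\cos(\pi/N)\,\omega_n$ has an irrational coefficient.

For other absolutely continuous marginals Monge optimizers may fail to exist, as Gerolin, Kausamo and Rajala \cite{GKR18} showed for the repulsive harmonic cost. Pass and Vargas-Jim\'enez \cite{PV20} found non-Monge optimizers for the Euler cost with freely chosen marginals. Gutmann, Kemperman, Reeds and Shepp \cite{GKRS91} showed that a density $0\le f\le1$ can be replaced by an indicator function without changing finitely many projections. The resulting measures are two-dimensional, so they split. For non-uniqueness in continuous time in the disc see \cite{BFS09,Gw26}. We know of no earlier version of part a) for general grids, or of part b) for any grid.

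\section{Why must a regular optimizer split?}

A piece of curve with unit tangent $v$ is shortened by the factor $|e_n\cdot v|$ under $\pi_n$. If it fills each of its projections alone, these factors must agree. But at most two lines through the origin make a given angle with $v$. We first quantify this for curves, and then at all scales.

\subsection{Rectifiable optimizers}

Call a plan \emph{rectifiable} if it is concentrated on countably many Lipschitz curves. Let $b_n$ be the $\lambda$-average over $x$ of the number of atoms of $\gamma$ conditioned on $\omega_n=x$.

\begin{proposition}\label{P}
Consider $N\ge3$ equal timesteps.\\[1mm]
{\rm a)} Some optimizer of \eqref{euler} is concentrated on finitely many segments.\\[1mm]
{\rm b)} Every rectifiable optimizer satisfies $\sum_{n=0}^{N-1}b_n\ge\sin^{-2}(\frac{\pi}{2N})$.
\end{proposition}

The bound exceeds both $N$ and $4N^2/\pi^2$. For $N=3$ it is attained by the plan $\gamma_1$ of \cite{Fri26}, which has $(b_0,b_1,b_2)=(1,2,1)$.

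\begin{proof}
a) For $a\in\mathbb Z/2N\mathbb Z$ put
\[
\varphi_a=(a+\tfrac12)\tfrac\pi N,\qquad z_a=\frac{(\cos\varphi_a,\sin\varphi_a)}{\cos(\pi/2N)},\qquad H(a)=\frac1{\sin\varphi_a}.
\]
For every $a$ and $0<k<N$, spread the mass $w_k=\sin(k\pi/N)(H(k)+H(k-1))$ uniformly on $[z_a,z_{a+2k}]$. Note that $w_k=w_{N-k}>0$. Since $\cos\varphi_{a+2k}-\cos\varphi_a=-2\sin(k\pi/N)/H(a+k)\neq0$, the image under $\pi_0$ has a piecewise constant density on $[-1,1]$. The segments ending at $z_a$ contribute a jump proportional to
\[
\sum_{k=0}^{N-1}\bigl(H(k)+H(k-1)\bigr)H(k+a),
\]
where the added term $k=0$ is zero. If $N\nmid a$, then
\[
H(k)H(k+a)=\frac{\cot\varphi_k-\cot\varphi_{k+a}}{\sin(a\pi/N)}
\]
sums to zero over a period. So the jump vanishes unless $a\equiv0$ or $-1$ modulo $N$, that is, unless $\pi_0z_a=\pm1$. The measure is invariant under rotation by $\pi/N$, so after normalization it satisfies \eqref{proj}.

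b) By \eqref{proj}, $\mu\ll\mathcal H^1$. Hence $2\mu=\rho\,\mathcal H^1|_\Sigma$ with $\rho>0$ on a rectifiable set $\Sigma$. Let $v$ be its unit tangent and $a_n=|e_n\cdot v|$. By the area formula, $\{a_n=0\}$ has null projection and so is $\mu$-null, and the conditional measure on $\{\pi_n=x\}$ gives mass $\rho/a_n$ to each point of $\Sigma$ on that line. Therefore $\rho\le\min_na_n$ and
\[
b_n=\frac12\int_\Sigma a_n\,d\mathcal H^1=\int \frac{a_n}{\rho}\,d\mu .
\]
In some order, the $a_n$ are the numbers $\sin(t+k\pi/N)$, $0\le k<N$, for some $0<t\le\frac{\pi}{2N}$. Summing them gives
\[
\frac{\sum_na_n}{\min_na_n}=1+\cot t\,\cot\tfrac{\pi}{2N}\ge\sin^{-2}\bigl(\tfrac\pi{2N}\bigr).\qedhere
\]
\end{proof}

\subsection{The logarithmic lower bound}

\begin{theorem*}{\rm (Jones \cite{Jo90})}
Let $\Gamma\subset\R^2$ be compact and connected. For a dyadic square $Q$ of side $\ell(Q)$, let $w(Q)$ be the width of the thinnest strip containing $\Gamma\cap3Q$. Then $\sum_Qw(Q)^2/\ell(Q)\le C\,\mathcal H^1(\Gamma)$ with an absolute constant $C$.
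\end{theorem*}

\begin{proof}[Proof of Theorem \ref{T} b)]
Here $l,n\in\{0,1,2\}$, and $\nu=2\mu$, so that the projections of $\nu$ are Lebesgue measure on $[-1,1]$. By the observation opening this section and compactness, we can fix $0<\eps<1/10$ with
\begin{equation}\label{three}
\max_{l,n}\bigl(|e_l\cdot v|-|e_n\cdot v|\bigr)>18\eps\quad\text{for all unit vectors }v.
\end{equation}
Let $h$ be small. We may assume that $\Theta:=\Theta_\gamma(h)\le h\log(1/h)$. Also $\Theta\ge h$, because $T_{ll}=id$.

\emph{Step 1. A short curve.} For $-1\le x\le1-h$ let
\[
Y_n(x)=\frac1h\int_x^{x+h}Z_n(t)\,dt-\frac h2e_n .
\]
Then $\pi_nY_n(x)=x$, the curve $Y_n$ has length at most $C\Theta/h$, and $\int|Y_n-Z_n|\le C\Theta$. Joining the three curves by two segments gives a compact connected set $\Gamma$ with $\mathcal H^1(\Gamma)\le C\Theta/h$.

\emph{Step 2. Typical points.} Fix a dyadic number $r\in[h^{1/2},1/100]$. Let $G$ be the set of $z$ such that $\pi_nz\in[-1,1-h]$ and $|z-Y_n(\pi_nz)|\le\eps r$ for $n=0,1,2$. Then $\nu(G^c)\le3h+C\Theta/(\eps r)$, which tends to zero with $h$, uniformly in $r$. Call $z\in G$ \emph{typical} if for $n=0,1,2$
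\[
|\pi_nz|\le1-2r,\qquad\nu\bigl(\{z'\notin G:|\pi_n(z'-z)|\le r\}\bigr)\le\eps r .
\]
By Fubini's theorem and Markov's inequality, the other points have mass at most $12r+(1+6/\eps)\nu(G^c)\le1$. So the typical points have mass at least $1$.

\emph{Step 3. $\Gamma$ is not flat near a typical point.} Suppose that a typical point $z$ lies in a dyadic square $Q$ of side $r$ with $w(Q)\le\eps r$. Then $\Gamma\cap B(z,r)$ lies within $2\eps r$ of a line $z+\R v$, $|v|=1$. Put $a_n=|e_n\cdot v|$, and let $B'$ be the closed disc of radius $r/2$ about $z$. The set $G\cap B'$ lies within $3\eps r$ of the line, so its image under $\pi_n$ has diameter at most $(a_n+6\eps)r$. Hence
\[
\nu(B')\le(a_n+7\eps)r .
\]
On the other hand, if $|Y_n(x)-z|=(\frac12-\eps)r$, then closeness to the line and $\pi_nY_n(x)=x$ give $|x-\pi_nz|\ge(\frac12a_n-5\eps)r$. At $x=\pi_nz$ the curve is within $\eps r$ of $z$. By continuity, $|Y_n(x)-z|<(\frac12-\eps)r$ whenever $|x-\pi_nz|<(\frac12a_n-5\eps)r$. Every point of $G$ which projects into this interval therefore lies in $B'$, and
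\[
\nu(B')\ge(a_n-11\eps)r .
\]
The two bounds hold for each $n$, which contradicts \eqref{three}.

\emph{Step 4. Summation.} A square of side $r$ has mass at most $2r$. So at least $1/(2r)$ dyadic squares of side $r$ have $w(Q)>\eps r$, and they contribute at least $\eps^2/2$ to Jones' sum. There are at least $c\log(1/h)$ admissible values of $r$, whence $\Theta/h\ge c\log(1/h)$.
\end{proof}

\section{Construction of a non-splitting optimizer}

We will repeatedly cut the mass into small pieces whose projections are disjoint in all $N$ directions. The bound in Theorem \ref{T} a) requires that each generation shrink the pieces by a fixed factor, and that their projections keep a bounded number of components. Two operations achieve this.
\begin{itemize}
\item \emph{Separation. If boundedly many pieces overlap in each projection, the overlaps can be shared out in thin stripes. This leaves each piece in a much more complicated shape.}
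\item \emph{Thinning. However complicated that shape is, it can be replaced by small standard pieces with the same total projections, and with overlap bounded by a constant that depends only on the directions.}
\end{itemize}

\subsection{Conventions and three tools}

Indices $l,n$ now range over $0,\dots,N-1$. Put
\[
s=N-1,\qquad\kappa=\max_{l\ne n}|e_l\cdot e_n|,\qquad L=8/(1-\kappa).
\]
Let $R_nf(x)$ be the integral of $f$ over the line $\{\pi_n=x\}$. Identities between functions hold almost everywhere. \emph{Polynomials} always have degree less than $s$, and \emph{moments} are integrals against such polynomials. If $k$ has vanishing moments, so does $R_nk$. Constants $c,C$ depend only on the directions unless stated otherwise. The rescaling $f\mapsto rf(r\,\cdot)$ preserves the values of $R_nf$, so statements at scale $r$ will be proved for $r=1$.

\medskip\noindent
{\bf (T1) Primitives.} If a bounded function $d$ has vanishing moments and vanishes outside a bounded open interval $J$, then $d=E^{(s)}$, where $E,\dots,E^{(s-1)}$ vanish outside $J$ and $|E^{(j)}|\le|J|^{s-j}\|d\|_\infty$.

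\medskip\noindent
{\bf (T2) Changing one projection.} Fix $n$ and use coordinates $x=\pi_nz$, $y=e_n^\perp\cdot z$. For $l\ne n$ let $D_l=\partial_x+\sigma_l\partial_y$ be the derivative along $\ker\pi_l$, and let $D=\prod_{l\ne n}D_l$. If $E\in W^{s,\infty}(\R)$ has compact support, $\chi\in C_c^\infty(\R)$ and $\int\chi=1$, then
\[
k=D\bigl[E(x)\chi(y)\bigr]\quad\text{satisfies}\quad R_nk=E^{(s)},\quad R_lk=0\ \ (l\ne n).
\]
This is the differential form of the switching components of tomography, see e.g.\ \cite{HT01}.

\medskip\noindent
{\bf (T3) Fitting moments.} Let $0\le F\le C$ be supported in a ball of radius $C$ in $\R$ or $\R^2$, with $\int F\ge c$. Any prescribed moments of size $\eps$ about the centre of the ball are the moments of $pF$, for a polynomial $p$ with coefficients $O(\eps)$. Indeed, the Gram matrix of the monomials with weight $F$ is bounded below, because a polynomial with unit coefficient vector is small only on a small part of the ball.

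\subsection{Clouds and their repair}

A \emph{window} is a tuple $A=(A_0,\dots,A_{N-1})$ of nonempty bounded open subsets of $\R$, each with finitely many components. Components may share endpoints. The \emph{walls} of $A$ are the lines $\{\pi_n=a\}$ with $a\in\partial A_n$, and $W(A)=\bigcap_n\pi_n^{-1}A_n$.

Let $\Lambda(t)=(1-|t|)_+$. A \emph{tent of size $r$ in $A$} is a probability density $\phi$ which, in some Cartesian coordinates $(\xi_1,\xi_2)$, is either
\[
r^{-2}\Lambda(\xi_1/r)\Lambda(\xi_2/r),
\]
or $2\cdot1_{\{\xi_1>0\}}$ times this function, where $\{\xi_1=0\}$ is a wall. We require that the open rectangle $U(\phi)=\{\phi>0\}$ lie in $W(A)$, and that at most one wall come within distance $4Lr$ of it.

For a tent, $R_n\phi\le C/r$, and $R_n\phi$ is $C/r^2$-Lipschitz on each component of $A_n$. Since tents have unit mass,
\begin{equation}\label{count}
\begin{array}{c}
\text{if }m\sum_iR_n\phi_i\le8,\text{ then an interval of length }r\\
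\text{meets at most }Cr/m\text{ of the intervals }\pi_nU(\phi_i).
\end{array}
\end{equation}

\noindent{\bf Definition} {\it A \emph{cloud of size $r$ and weight $m$ in $A$} is a finite family of functions $f_i=m\phi_iu_i$, repetitions allowed, where the $\phi_i$ are tents of size $r$ in $A$,
\[
\tfrac12\le u_i\le4\ \text{ and }\ \Lip u_i\le B/r\ \text{ on }U(\phi_i),\qquad\sum_iR_nf_i=1_{A_n}\ \text{ for all }n .
\]
Functions $d_n$ are \emph{$\eps$-negligible at scale $r$} if $d_n=E_n^{(s)}$, where $E_n\in W^{s,\infty}(\R)$, the functions $E_n,\dots,E_n^{(s-1)}$ vanish at every point outside $A_n$, and $|E_n^{(j)}|\le\eps r^{s-j}$ for $0\le j\le s$.}

\medskip
The constant $B$ is fixed by part b) of the next lemma.

\begin{lemma}[Repair]\label{L:repair}
Let $\phi_i$ be finitely many tents of size $r$ in $A$.\\[1mm]
{\rm a)} Suppose that $\frac18\le m\sum_iR_n\phi_i\le8$ on $A_n$ for all $n$, and that the $d_n$ are $\eps$-negligible at scale $r$. Then there are $v_i$ with $|v_i|\le C\eps$ and $m\sum_iR_n(\phi_iv_i)=d_n$ for all $n$. They have the form
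\[
v_i=\eps\,\bar v_i+\sum_nv_{i,n}\cdot(d_n\circ\pi_n),
\]
where $\bar v_i$ and $v_{i,n}$ are bounded by $C$ and $C/r$-Lipschitz on $U(\phi_i)$.\\[1mm]
{\rm b)} There are constants $\eps_0,B>0$ with the following property. If $\frac34\le u_i\le3$ and $\Lip u_i\le1/r$ on $U(\phi_i)$, and the defects $d_n=1_{A_n}-m\sum_iR_n(\phi_iu_i)$ are $\eps_0$-negligible at scale $r$, then $A$ carries a cloud of size $r$ and weight $m$.
\end{lemma}

\begin{proof}
a) Fix $n$, a component $J$ of $A_n$, and $x\in J$. By \eqref{count} and the lower bound on the sum, at least $c/m$ tents have $R_n\phi_i(x)\ge c$. For each of them, $\phi_i\ge c$ on a subset of length at least $c$ of the line $\{\pi_n=x\}$. Choose a point $(x,y_i)$ of this subset, in the coordinates of (T2). If $\phi_i$ is cut along a wall transversal to the line, choose the point at distance at least $c$ from that wall. If it is cut along a parallel wall, that wall lies over an endpoint of $J$. In all cases there is a constant $c_1>0$ with
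\[
\phi_i\ge c_1\quad\text{on}\quad\bigl(J\cap[x-c_1,x+c_1]\bigr)\times[y_i-c_1,y_i+c_1].
\]
Take a smooth partition of unity $\psi_\alpha$ on $\bar J$ with uniformly bounded derivatives, subordinate to intervals $(x-c_1,x+c_1)$, $x\in J$, of bounded overlap. Each $E_n1_J\psi_\alpha$ lies in $W^{s,\infty}(\R)$. Divide it equally among the tents found for the corresponding $x$, and apply (T2) to each share, with $\chi$ a fixed bump translated into $[y_i-c_1,y_i+c_1]$.

Do this for all $n$ and $J$. Each tent receives a bounded number of functions of the form $m\sum_{j\le s}(E_n^{(j)}\circ\pi_n)\,b_j$. Here the $b_j$ are uniformly bounded and Lipschitz on $U(\phi_i)$, and vanish where $\phi_i<c_1$. Their sum divided by $m\phi_i$ is the required $v_i$.

b) For $\eps_0\le\frac12$ part a) applies. By \eqref{count}, $d_n$ is $C$-Lipschitz on each component of $A_n$, so $\Lip v_i\le C$. For small $\eps_0$ and large $B$, the functions $m\phi_i(u_i+v_i)$ form a cloud.
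\end{proof}

\subsection{Thinning}

About $r/m$ members of a cloud overlap in each projection. The next lemma divides this ratio by at least two, as long as it exceeds a fixed threshold.

\begin{lemma}[Thinning]\label{L:thin}
There are integers $q\geq1$, $M\ge16q$ and a constant $\beta>0$ with the following property. If $A$ carries a cloud of size $r$ and weight $m\le\beta r$, then it carries a cloud of size $r/M$ and weight $m/(8q)$.
\end{lemma}

\begin{proof}
\emph{Step 1. Refining one member.} Let $f=m\phi u$ be a member, of mass $\bar m\in[m/2,4m]$. The identity $\Lambda(t)=\sum_{|j|<M}\Lambda(j/M)\Lambda(Mt-j)$ writes $\phi$ as a convex combination of tents $\phi_j$ of size $1/M$ in $A$, with $U(\phi_j)\subset U(\phi)$. Thus
\[
f=\bar m\sum_j\bar w_jg_j,\qquad g_j=\frac{\phi_ju}{\int\phi_ju},\qquad\bar w_j>0,\quad\sum_j\bar w_j=1 .
\]
Let $X_j$ be the vector of monomial moments of $g_j$ in the coordinates of $\phi$, so that $|X_j|\le C$. For a weight vector $w$ put
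\[
G(w)=\sum_jw_jX_jX_j^T,\qquad\Delta(w)=\sum_j(w_j-\bar w_j)X_j .
\]
The matrix $G(\bar w)$ differs by $O(1/M)$ from the Gram matrix of the monomials with weight $f/\bar m\ge\phi/8$. Hence $G(\bar w)\ge c$ for all large $M$.

\emph{Step 2. Sampling with exact moments.} Partition the ball $\{|X|\le C\}$ into $C_\eps$ sets of diameter at most $\eps$. Number the $X_j$ so that those in the same set are consecutive. We use systematic sampling: for $t$ uniform in $[0,1)$, let $qw_j$ be the number of points of $(t+\mathbb Z)/q$ in $[\sum_{k<j}\bar w_k,\sum_{k\le j}\bar w_k)$.

Then $\mathbb Ew=\bar w$, and the sum of $w_j-\bar w_j$ over consecutive indices has modulus at most $1/q$. So $\Delta(w)$ and $G(w)-G(\bar w)$ are $O(\eps+C_\eps/q)$ for every outcome. Fix $\eps$ and then $q$, independently of $M$, so that $G(w)$ is invertible and $|X_j^TG(w)^{-1}\Delta(w')|\le\frac12$ for any two outcomes $w,w'$.

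Now take $w,w'$ independent, and let each correct the moments of the other:
\[
\hat w_j=\tfrac12w_j\bigl(1-X_j^TG(w)^{-1}\Delta(w')\bigr)+\tfrac12w_j'\bigl(1-X_j^TG(w')^{-1}\Delta(w)\bigr).
\]
Multiplying by $X_j$ and summing gives $\Delta(\hat w)=0$. Independence and $\mathbb E\Delta(w)=0$ give $\mathbb E\hat w=\bar w$. Each $\hat w_j$ is either zero or at least $1/(4q)$. Hence $F=\bar m\sum_j\hat w_jg_j$ always has the moments of $f$, and $\mathbb EF=f$.

Each nonzero term of $F$ has mass at least $m'=m/(8q)$. Divide it into equal copies with mass in $[m',2m']$. Fix $M\ge\max(16q,24B)$ large enough for Step 1. Every copy then has the form $m'\phi_ju'$ with $\frac34\le u'\le3$ and $\Lip u'\le4B\le M$.

\emph{Step 3. Cancelling the errors.} Replace each member $f_i$ independently by such an $F_i$. Let $E_{i,n}$ be the primitive of $R_n(f_i-F_i)$ given by (T1). For $0\le j\le s$, the function $E^{(j)}_{i,n}$ has expectation zero and vanishes outside $\pi_nU(\phi_i)$. It is bounded by $Cm$ and is $Cm$-Lipschitz on each component of $A_n$. By Lemma \ref{L:repair} b), it suffices to find an outcome with
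\[
\Bigl|\sum_iE_{i,n}^{(j)}\Bigr|\le\eps_0M^{-s}\quad\text{on }A_n,\text{ for all }n,j .
\]
By \eqref{count} these sums are $C$-Lipschitz on components. So it suffices to have half this bound on a sufficiently fine net, with at most $C$ points per unit length.

Each of the resulting conditions involves at most $C/m$ indices $i$. By Hoeffding's inequality it fails with probability at most $P=2e^{-c/m}$. Each index occurs in at most $C$ conditions, so each condition shares an index with at most $C/m$ others. The Lov\'asz local lemma \cite[Chapter 5]{AS16} gives an outcome satisfying all conditions provided $eP(1+C/m)\le1$. This holds for $m\le\beta$ if $\beta$ is small.
\end{proof}

\subsection{Plates}

For the separation we need pieces whose densities are bounded below.

\medskip\noindent
{\bf Definition} {\it A \emph{stack of size $r$ and constant $\delta$ in $A$} consists of the following.
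\begin{itemize}
\item A subdivision of the components of each $A_n$ into open intervals with lengths in $[r/2,r]$, called \emph{cells}.
\item Finitely many points $z_i\in\R^2$, and open intervals $I_{i,n}\subset A_n$ containing $\pi_nz_i$. Both ends of $I_{i,n}$ are endpoints of cells, at distance between $Lr$ and $(L+1)r$ from $\pi_nz_i$.
\item Functions $f_i$, called \emph{plates}, with $\sum_iR_nf_i=1_{A_n}$ for all $n$. Each $f_i$ vanishes outside $P_i=\bigcap_n\pi_n^{-1}I_{i,n}$, satisfies $\delta\le rf_i\le1/\delta$ on $P_i$, and is $1/(\delta r^2)$-Lipschitz on every set $\bigcap_n\pi_n^{-1}Q_n$ with $Q_n$ a cell of $A_n$.
\end{itemize}}

The $n$-th \emph{bar} of a plate is the rectangle $\{z:\pi_nz\in I_{i,n},\ |e_n^\perp\cdot(z-z_i)|\le r\}$. Since $\kappa(L+1)+1\le L-6$,
\begin{equation}\label{bar}
|\pi_l(z-z_i)|\le(L-6)r\quad\text{on the $n$-th bar, for }l\ne n .
\end{equation}
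In particular the bars lie in $P_i$.

\begin{lemma}\label{L:stack}
{\rm a)} The window with all $A_n=(-1,1)$ carries a stack.\\[1mm]
{\rm b)} There is a constant $\delta_*>0$ such that a window carrying a cloud of size $r$ and weight $m\ge\beta r$ carries a stack of size $r$ and constant $\delta_*$.
\end{lemma}

\begin{proof}
a) Rescale to $A_n=(-L,L)$. We construct a single plate of size $1$ on $P=W(A)$, centred at $0$. The density $a(z)=\pi^{-1}(L^2-|z|^2)^{-1/2}$ on the disc $\{|z|<L\}$ has $R_na=1_{A_n}$. Let $\tilde a$ be $a$ times a smooth radial cutoff with values in $[0,1]$, compactly supported in this disc and equal to $1$ for $|z|\le L-1$. We can make $\eps=\|a-\tilde a\|_1$ as small as we like. The function $d=1_{A_n}-R_n\tilde a$ has integral $\eps$. On $(-L,L)$ it is Lipschitz, with a positive infimum. Put
\[
F=\tilde a+\sum_nd(\pi_nz)\,\chi(e_n^\perp\cdot z),
\]
where $\chi$ is a fixed smooth probability density supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$.

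Add to $F$ a smooth function of size $O(\eps)$, supported in the unit disc, so that its moments become those of $a$. The defects $1_{A_n}-R_nF$ are now smooth and $O(\eps)$, and have vanishing moments. By \eqref{bar} they are supported in $[-L+6,L-6]$. Using (T1) and (T2), remove them by smooth corrections of size $O(\eps)$ supported in $\{|z|\le L-5\}$, where $\tilde a\ge1/(\pi L)$. For small $\eps$ we obtain $F\ge0$ with $R_nF=1_{A_n}$ which is Lipschitz on $P$ and has a positive infimum on the bars of half width.

Finally, there is a function $k$, Lipschitz on $P$ and supported in these narrower bars, with $R_nk=R_n1_P$ for all $n$. To find it, match the moments of $1_P$ by a smooth function supported in $\{|z|\le\frac12\}$, and then apply (T1) and (T2). For small $\eps'>0$, the function $F+\eps'(1_P-k)$ is a plate.

b) Subdivide the $A_n$ into cells. This is possible because, by the condition on walls, components have length at least $4L$. Let $z_i$ be the origin of the coordinates of $\phi_i$. If it is closer than $L$ to a wall, move it perpendicularly to that wall, on the side of the tent, until the distance is $L$. All other walls remain farther than $3L$ away. As $\kappa L+2\le L$, the interval $(\pi_nz_i-L,\pi_nz_i+L)$ contains $\pi_nU(\phi_i)$, and it lies in $A_n$. Enlarge it to the nearest cell endpoints to get $I_{i,n}$.

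By (T3) choose polynomials $p_i$ with bounded coefficients such that $k_i=1_{P_i}-\phi_ip_i$ has vanishing moments. By (T1) and \eqref{count}, the functions $d_n=-\eps m\sum_iR_nk_i$ are $C\eps$-negligible, and they are $C\eps$-Lipschitz on cells. With $v_i$ from Lemma \ref{L:repair} a), the functions
\[
m\phi_i(u_i-\eps p_i+v_i)+\eps m1_{P_i}
\]
have total projections $1_{A_n}$. Fix $\eps$ so small that the bracket is nonnegative. Since $\beta\le m\le C$, these functions form a stack with a constant depending only on the directions.
\end{proof}

\subsection{Separation}

\begin{lemma}[Separation]\label{L:sep}
For every $\delta>0$ there are $r',m'\in(0,\frac12]$ with the following property. If $A$ carries a stack of size $r$ and constant $\delta$, then there are windows $A^i$, one for each plate, such that
\begin{itemize}
\item $A^i_n\subset I_{i,n}$, and for each $n$ the sets $A^i_n$ partition $A_n$ up to finitely many points;
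\item each $A^i$ carries a cloud of size $r'r$ and weight $m'r$.
\end{itemize}
\end{lemma}

\begin{proof}
We will choose a small $\eta>0$, then a large integer $K\ge1/\eta$, then $r'$, and then $m'$. Constants may depend on $\delta$, but not on these four numbers. Put $K_n=K^{n+1}$. The function $\rho_{i,n}=R_nf_i$ is $C$-Lipschitz on cells. Because the bar lies in $P_i$, we have $2\delta\le\rho_{i,n}\le1$ on $I_{i,n}$.

\medskip
\emph{Step 1. Stripes.} Fix $n$ and a cell $Q$, and consider the at most $1/(2\delta)$ indices $i$ with $Q\subset I_{i,n}$. Divide $Q$ into $K_n$ equal \emph{subcells}. Let $p=(p_i)$ range over the compact convex set of tuples of polynomials with $\sum_ip_i=0$ and $|p_i|\le\delta$ on $Q$. Cut each subcell $J$ into consecutive open intervals, called \emph{stripes}, of lengths $\int_J(\rho_{i,n}+p_i)$. Let $S_i(p)$ be the union of the $i$-th stripes.

Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto the polynomials. The bounded function $\rho_{i,n}+p_i-1_{S_i(p)}$ has mean zero on every subcell, so its image under $\Pi$ is $O(1/K_n)$. For large $K$ the continuous map
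\[
p\mapsto\bigl(\Pi(\rho_{i,n}+p_i-1_{S_i(p)})\bigr)_i
\]
therefore sends our convex set to itself, and by Brouwer's theorem it has a fixed point. At this point $p_i=O(1/K_n)$ and $\Pi(\rho_{i,n}-1_{S_i(p)})=0$. Let $A^i_n$ be the union of the resulting sets $S_i(p)$ over all cells in $I_{i,n}$. This gives the first assertion.

From now on fix $i$, drop it from the notation, and write $S=A^i$. We have shown:
\begin{itemize}
\item Each subcell of $I_n$ contains exactly one stripe of $S_n$. Distinct endpoints of stripes are at least $\delta/(2K_n)$ apart.
\item The function $1_{S_n}-\rho_n$ has vanishing moments, and its integral over any interval is $O(1/K_n)$.
\end{itemize}
Let $S_n^\eta$ be obtained from $S_n$ by removing the fraction $\eta$ from both ends of every stripe, and put $W^\eta=\bigcap_n\pi_n^{-1}S_n^\eta$.

\medskip
\emph{Step 2. An approximate solution made of tents.} Put $g_n=1_{S_n}/\rho_n$ on $I_n$, and let $f^0=f\prod_ng_n\circ\pi_n$ on $P$ and $f^0=0$ elsewhere. As $1/\rho_n$ has bounded variation, the integral of $g_n-1$ over any subinterval of $I_n$ is $O(1/K_n)$.

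On a line $\{\pi_l=x\}$, remove the factors $g_n$, $n\ne l$, in decreasing order of $n$. When $g_n$ is removed, the rest of the integrand has variation $O(K_n/K)$ along the line. Integration by parts shows that the integral changes by $O(1/K)$. Hence
\[
R_lf^0=g_l\bigl(\rho_l+O(1/K)\bigr)=1_{S_l}+O(1/K).
\]
The same argument applies with a monomial inserted. Integrating also in $x$, we find that the moments of $f^0-f$ are $O(1/K)$.

Next we cut off the corners of $W(S)$. Let $0\le\zeta_n\le1$ be a function of $\pi_nz$ which equals $1$ over $S_n^\eta$, vanishes except over $S_n^{\eta/2}$, and is $CK_n/\eta$-Lipschitz. Put
\[
\psi_*=\prod_l\zeta_l,\qquad\psi_n=(1-\zeta_n)\prod_{l\ne n}\zeta_l,\qquad\psi=\psi_*+\sum_n\psi_n .
\]
Then $0\le\psi\le1$, and $\psi(z)=1$ unless $\pi_lz\notin S_l^\eta$ for two values of $l$. Since $|S_l\setminus S_l^\eta|\le C\eta$, we get $R_n(f^0(1-\psi))\le C\eta$ for every $n$.

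The function $f^0\psi_*$ is Lipschitz, and its support avoids all walls of $S$. The function $f^0\psi_n$ is a sum of pieces, one for each end of each stripe of $S_n$. Each piece is Lipschitz on one side of its wall and zero on the other, and its support avoids all other walls. The Lipschitz constants, the distances and the number of pieces are controlled in terms of $\delta,\eta,K$.

Interpolate $f^0\psi_*$ and each piece bilinearly on a square grid of mesh $r'$. For a piece, make its wall a grid line and use one-sided values there. For small $r'$ the interpolants are nonnegative combinations of tents of size $r'$ in $S$. Round the coefficients down to multiples of $m'$. For small $r'$ and then small $m'$ we obtain $F=m'\sum_j\phi_j$ with $|F-f^0\psi|\le\eta$. Thus $F$ vanishes outside $W(S)$, the moments of $F-f$ are $O(\eta)$, and for small $\eta$
\begin{equation}\label{F}
0\le F\le C,\qquad F\ge\delta/2\ \text{ on }W^\eta,\qquad|R_nF-1_{S_n}|\le C\eta\le\tfrac12 .
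\end{equation}
In particular (T3) applies to $F$.

\medskip
\emph{Step 3. Sweeping into the stripes.} We claim the following. \emph{Let $k$ be bounded and compactly supported in $\pi_n^{-1}I_n$, with $R_nk=0$ outside $S_n^{2\eta}$. Then there is $\tilde k$ with the same $N$ projections which vanishes outside $\pi_n^{-1}S_n^{2\eta}$, satisfies $\|\tilde k\|_\infty\le C\|k\|_\infty$, and is supported within distance $C/K_n$ of the support of $k$.}

We use the notation of (T2) and work over one subcell $J$ at a time. The interval $J'=J\cap S_n^{2\eta}$ has length at least $c/K_n$. Let $k_-$ be the part of $k$ over the portion of $J$ to the left of $J'$, so that $R_nk_-=0$. The operators
\[
D_l^{-1}g(x,y)=\int_{-\infty}^0g(x+t,y+\sigma_lt)\,dt\qquad(l\ne n)
\]
commute and preserve the condition $R_ng=0$. Let $\chi(x)$ be smooth, equal to $1$ to the left of $J'$ and to $0$ to its right, with $|\chi^{(j)}|\le CK_n^j$ for $j\le s$. By the Leibniz rule, in the sense of distributions,
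\[
D\Bigl[\chi\prod_{l\ne n}D_l^{-1}k_-\Bigr]=k_-+\sum_{V\ne\emptyset}\chi^{(|V|)}\prod_{l\in V}D_l^{-1}k_- ,
\]
where $V$ ranges over subsets of $\{l:l\ne n\}$.

The function in brackets has compact support, so $R_l$ annihilates the left side for $l\ne n$. Also $R_n$ annihilates each term on the right. Hence we may replace $k_-$ by minus the sum over $V$ without changing any projection. This sum lives over $J'$. There each $D_l^{-1}$ integrates over a $t$-interval of length at most $1/K_n$, which gives the asserted bounds on size and support. The part of $k$ to the right of $J'$ is treated symmetrically. This proves the claim.

\medskip
\emph{Step 4. Exact correction.} Let $\mathcal D$ be the space of tuples $d=(d_n)$ of bounded functions with vanishing moments and $d_n=0$ outside $S_n$, with the supremum norm. We claim that \emph{for each $d\in\mathcal D$ there is $k$ with $R_nk=d_n$ for all $n$ and $|k|\le C\|d\|F$.}

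It suffices to achieve this up to a remainder in $\mathcal D$ of norm at most $C\eta\|d\|$, since for small $\eta$ we can then iterate and sum a geometric series. We may also assume that only one component $d_l$ is nonzero, with $\|d_l\|_\infty=1$.

Let $S'$ consist of the points of $S_l^{2\eta}$ at distance at least $\eta$ from the ends of $I_l$. Then $|S_l\setminus S'|\le C\eta$ and $|S'|\ge c$. By (T3) there is a polynomial $p=O(\eta)$ such that $d'=(d_l+p)1_{S'}$ has vanishing moments. The rest $d''=d_l-d'$ also has vanishing moments, and $\|d''\|_\infty\le C$, $\|d''\|_1\le C\eta$.

For $d''$ take $k''=F\cdot(d''/R_lF)\circ\pi_l$. By \eqref{F}, $|k''|\le CF$ and $R_lk''=d''$. The other projections and the moments of $k''$ are $O(\|d''\|_1)=O(\eta)$. Subtract from $k''$ a polynomial multiple of $F$ with the same moments, using (T3). The result realizes $d''$ up to a remainder in $\mathcal D$ of norm $O(\eta)$.

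For $d'$, (T1) and (T2) give $k'$ supported in the $l$-th bar, with $|k'|\le C$, $R_lk'=d'$, and $R_nk'=0$ for $n\ne l$. By \eqref{bar} and the choice of $S'$, each projection of its support stays at distance at least $\eta$ from the ends of $I_n$. Apply Step 3 for $n=0,1,\dots,N-1$, in this order. For large $K$ the support moves by at most $C/K<\eta$ in total, so each application is legitimate. After the $n$-th application it moves by at most $C/(KK_n)<\eta\delta/(2K_n)$, so it stays over $S_n^\eta$. The final function is therefore bounded by $C1_{W^\eta}\le CF$, and it realizes $d'$ exactly. This proves the claim.

\medskip
\emph{Step 5. The cloud.} By (T3) there is a polynomial $p=O(\eta)$ such that $(1+p)F$ has the moments of $f$. By Step 1 and \eqref{F}, the defects $1_{S_n}-R_n((1+p)F)$ form an element of $\mathcal D$ of norm $O(\eta)$. Step 4 gives a measurable function $v$ with $|v|\le C\eta$ and $R_n((1+v)F)=1_{S_n}$ for all $n$.

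For each tent choose a polynomial $p_j$ such that $\phi_j(v-p_j)$ has vanishing moments. By (T3) at scale $r'$, we have $|p_j|+r'|\nabla p_j|\le C\eta$ on $U(\phi_j)$. The family $m'\phi_j(1+p_j)$ has defects $m'\sum_jR_n(\phi_j(v-p_j))$. By (T1) and \eqref{count} these are $C\eta$-negligible at scale $r'$. For small $\eta$, Lemma \ref{L:repair} b) gives the cloud. All choices depended only on $\delta$ and the directions.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem \ref{T} a)]
Given a stack, apply Lemma \ref{L:sep}. In each new window apply Lemma \ref{L:thin} until the ratio of weight to size is at least $\beta$, and then apply Lemma \ref{L:stack} b). The new stacks have constant $\delta_*$, whatever the constant of the old one. The size has been multiplied by a factor at most $\frac12$ which depends only on the old constant and the directions.

Start from Lemma \ref{L:stack} a) and repeat this cycle. We obtain finite families $\mathcal A_k$ of windows, $k\ge1$, carrying stacks of size $r_k=r_1\vartheta^{k-1}$ with a fixed $\vartheta\in(0,\frac12]$. They have the following properties.
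\begin{itemize}
\item For each $n$, the sets $A_n$ with $A\in\mathcal A_k$ partition $[-1,1]$ up to finitely many points. Their components have length at least $r_k$.
\item Each window in $\mathcal A_{k+1}$ is contained, for all $n$ at once, in its parent in $\mathcal A_k$.
\item For $A\in\mathcal A_k$ the measure $|A_n|$ does not depend on $n$, since the $1_{A_n}$ are projections of one function.
\item For $A\in\mathcal A_k$, each $A_n$ lies within $Cr_k$ of $\pi_nz(A)$, where $z(A)$ is the centre of the plate from which $A$ arose.
\end{itemize}
Define $Z_n^k(x)=z(A)$ for $x\in A_n$, $A\in\mathcal A_k$. The centres of a window and of its parent are $Cr_k$-close in two independent projections, so $\|Z_n^{k+1}-Z_n^k\|_\infty\le Cr_k$. Hence $Z_n^k$ converges to a map $Z_n$ with $\|Z_n-Z_n^k\|_\infty\le Cr_k$ and $\pi_n\circ Z_n=id$. The measure
\[
Z_n^k{}_\sharp\lambda=\sum_{A\in\mathcal A_k}\tfrac12|A_0|\,\delta_{z(A)}
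\]
does not depend on $n$, so neither does $\mu=Z_n{}_\sharp\lambda$. Thus $\mu$ satisfies \eqref{proj}, and by Lemma \ref{L:plane} it defines a non-splitting optimizer $\gamma$.

The step function $Z_n^{k+1}-Z_n^k$ has at most $2/r_{k+1}$ jumps, each of size at most $Cr_k$. Its variation is therefore at most $C$, and that of $Z_n^k$ is at most $Ck$. It follows that $\Theta_\gamma(h)\le C(kh+r_k)$ for every $k$. Taking the first $k$ with $r_k\le h$ completes the proof.
\end{proof}

\section{What survives in the continuum limit?}

Take $N$ equal timesteps and let $N\to\infty$. The measures $\mu$ of any sequence of optimizers have uniformly bounded supports, and the directions $e_n$ become dense. So every weak limit projects to $\lambda$ in all directions, and by the Cram\'er--Wold theorem it is Brenier's density. Exact discrete optimizers which never split thus converge to a flow in which particles split into a continuum of paths. The Monge form of discrete optimizers is, by itself, no evidence of a deterministic limit. Among rectifiable optimizers, on the other hand, the limiting behaviour is visible in the growing number of branches.

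Our arguments leave three points open. We have not determined how the constants in Theorem \ref{T} depend on the grid. We have not shown that Proposition \ref{P} b) is sharp for $N\ge4$. Finally, the lower bound in Theorem \ref{T} uses transition maps from three different starting times, and we make no claim about the maps $T_{0n}$ alone.

\begin{small}
\begin{thebibliography}{GKRS91}

\bibitem[AS16]{AS16} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem[Ar66]{Ar66} V. I. Arnold, Sur la g\'eom\'etrie diff\'erentielle des groupes de Lie de dimension infinie et ses applications \`a l'hydrodynamique des fluides parfaits, \emph{Ann. Inst. Fourier} 16 (1966), 319--361.

\bibitem[BFS09]{BFS09} M. Bernot, A. Figalli and F. Santambrogio, Generalized solutions for the Euler equations in one and two dimensions, \emph{J. Math. Pures Appl.} 91 (2009), 137--155.

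\bibitem[Bre89]{Bre89} Y. Brenier, The least action principle and the related concept of generalized flows for incompressible perfect fluids, \emph{J. Amer. Math. Soc.} 2 (1989), 225--255.

\bibitem[Bre93]{Bre93} Y. Brenier, The dual least action problem for an ideal, incompressible fluid, \emph{Arch. Rational Mech. Anal.} 122 (1993), 323--351.

\bibitem[DGN17]{DGN17} S. Di Marino, A. Gerolin and L. Nenna, Optimal transportation theory with repulsive costs, in \emph{Topological Optimization and Optimal Transport}, De Gruyter, 2017.

\bibitem[Fri26]{Fri26} G. Friesecke, Mass splitting in the time-discrete generalized Euler equations and non-Monge solutions in multi-marginal optimal transport, arXiv:2601.02616.

\bibitem[GKR18]{GKR18} A. Gerolin, A. Kausamo and T. Rajala, Non-existence of optimal transport maps for the multi-marginal repulsive harmonic cost, arXiv:1805.00417.

\bibitem[GKRS91]{GKRS91} S. Gutmann, J. H. B. Kemperman, J. A. Reeds and L. A. Shepp, Existence of probability measures with given marginals, \emph{Ann. Probab.} 19 (1991), 1781--1797.

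\bibitem[Gw26]{Gw26} M. Gw\'o\'zd\'z, Non-rotationally invariant generalised geodesics in the disc, arXiv:2609.19008.

\bibitem[HT01]{HT01} L. Hajdu and R. Tijdeman, Algebraic aspects of discrete tomography, \emph{J. Reine Angew. Math.} 534 (2001), 119--128.

\bibitem[Jo90]{Jo90} P. W. Jones, Rectifiable sets and the traveling salesman problem, \emph{Invent. Math.} 102 (1990), 1--15.

\bibitem[PV20]{PV20} B. Pass and A. Vargas-Jim\'enez, Multi-marginal optimal transportation problem for cyclic costs, arXiv:2001.03185.

\end{thebibliography}
\end{small}

\end{document}
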